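\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ST}{\mathcal{ST}}
\newcommand{\vph}{\varphi}
\newcommand{\rra}{\rightarrow}
\newcommand{\NP}{\mathit{NP}}

\title{A Short Proof of the Complexity of\\ Epistemic Stable Model Existence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In 2011, Truszczy\'nski proved that it is $\Sigma_3^P$-complete to decide
whether a finite propositional epistemic program has an epistemic stable
model. We give a short, self-contained proof of this theorem. The reduction
starts from quantified Boolean formulas and has four rule schemes. It needs
new atoms only for the universally quantified variables. All its reducts are
positive programs, so its correctness is a statement about minimal models of
clauses. We also recover the theorem for programs in which the modal operator
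is applied only to literals, and for arbitrary finite propositional epistemic
theories.
\end{abstract}

\section{Introduction}

The answer sets of a disjunctive logic program \cite{gl91} form a family of
possible worlds, but each rule of the program sees only one world at a time.
In 1991, Gelfond \cite{g91} removed this limitation by adding a modal operator
$K$, with which a rule can test whether a formula holds in all of them. Twenty
years later, Truszczy\'nski \cite{t11} recast the formalism in two-valued
terms, defined \emph{epistemic stable models}, and determined what the
operator costs. For finite propositional programs, the existence of a stable
model is $\Sigma_2^P$-complete \cite{eg95}, whereas the existence of an
epistemic stable model is $\Sigma_3^P$-complete \cite[Theorem~2]{t11}.

The substance of that theorem is the lower bound. The original proof
translates a formula $\exists X\forall Y\exists Z\,\Theta$ into a program
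given by thirteen rule schemes. Shen and Eiter \cite{se16} obtained the same
bound for a different semantics by a leaner reduction, on which later hardness
proofs were built \cite{fmw19,efhw24}. Both constructions represent every
variable by a pair of atoms, rewrite $\Theta$ over these pairs, and have
reducts that contain default negation.

This paper gives a simpler proof of Truszczy\'nski's theorem. It rests on one
observation. Let $\Theta$ be a formula over a finite set $Z$ of atoms. Then
\begin{quote}
$\Theta$ is satisfiable if and only if it holds in every minimal model of
$\Theta\lor\bigwedge Z$.
\end{quote}
Indeed, the second disjunct contributes only the largest assignment, and that
assignment is minimal only when there is no other model. Truth in every
minimal model is just what $K$ tests, so this takes care of the innermost
quantifier. Each of the two outer quantifiers then costs one rule per
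variable.

The ingredients have well-known ancestors. The observation is a variant of the
device with which Eiter and Gottlob proved that inference from minimal models
is $\Pi_2^P$-hard \cite{eg93}, and which became the saturation technique of
logic programming \cite{eg95}. Shielding an atom from minimization by a
complementary atom goes back to de Kleer and Konolige \cite{dk89}, and is used
in \cite{eg93}, too. Choosing an assignment through self-supporting beliefs,
and then requiring that the matrix be believed, is Gottlob's method for
autoepistemic logic \cite{go92}. Our contribution is to combine these ideas so
that most of the auxiliary atoms and rules, and the arguments about them,
become unnecessary. We use none of these papers' results. The only hardness
result we assume is the one for quantified Boolean formulas.

\section{Epistemic Programs}

We recall the definitions of \cite{t11}. All programs and theories in this
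paper are finite and propositional. We write $\cL$ for the propositional
language with the connectives $\bot$, $\land$, $\lor$ and $\rra$, where
$\neg\vph$ abbreviates $\vph\rra\bot$ and $\top$ abbreviates $\neg\bot$. An
interpretation is identified with the set of atoms it makes true.

A \emph{program} is a set of rules
\[
L_1\land\ldots\land L_m\rra a_1\lor\ldots\lor a_n,
\]
with literals $L_i$ and atoms $a_j$. An empty head is written $\bot$, and an
empty body is omitted. For a program $R$ and an interpretation $M$, we obtain
$R^M$ by deleting the rules that have a body literal $\neg a$ with $a\in M$,
and then deleting all remaining negative literals. The interpretation $M$ is a
\emph{stable model} of $R$ if it is an inclusion-minimal model of $R^M$
\cite{gl91}. We denote the set of stable models of $R$ by $\ST(R)$.

A program is \emph{positive} if its bodies contain no negative literals. In
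that case $R^M=R$, so its stable models are its minimal models. We always read
a clause
$\neg b_1\lor\ldots\lor\neg b_m\lor a_1\lor\ldots\lor a_n$ as the positive
rule
\[
b_1\land\ldots\land b_m\rra a_1\lor\ldots\lor a_n.
\]

In an \emph{epistemic program}, bodies may also contain \emph{modal literals}
$K\vph$ and $\neg K\vph$, where $\vph\in\cL$. The expressions $K\vph$ are
\emph{modal atoms}. A \emph{possible-world structure} is a nonempty set $\cA$
of interpretations. It satisfies $K\vph$ if all its members satisfy $\vph$,
and it satisfies $\neg K\vph$ otherwise.

\begin{definition}
\label{def:esm}
The \emph{epistemic reduct} $P^\cA$ of an epistemic program $P$ results from
deleting the rules that have a modal literal false in $\cA$, and then deleting
all remaining modal literals. A possible-world structure $\cA$ is an
\emph{epistemic stable model} of $P$ if $\cA=\ST(P^\cA)$.
\end{definition}

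For example, the program $\{Kx\rra x\}$ has two epistemic stable models,
$\{\emptyset\}$ and $\{\{x\}\}$. Its reducts with respect to them are
$\emptyset$ and $\{x\}$. Thus, the rule $Kx\rra x$ offers the choice of making
$x$ a fact in all worlds at once.

\section{Complexity}

For the upper bound we guess the values of the modal atoms, as in \cite{t11}.
Given a set $\Phi$ of modal atoms of $P$, let $P[\Phi]$ be the reduct computed
by taking the modal atoms in $\Phi$ as true and the others as false.

\begin{proposition}
\label{prop:guess}
An epistemic program $P$ has an epistemic stable model if and only if there is
a set $\Phi$ such that $\ST(P[\Phi])$ is nonempty and the modal atoms of $P$
true in $\ST(P[\Phi])$ are exactly those in $\Phi$.
\end{proposition}
Proof: Given such a set $\Phi$, put $\cA=\ST(P[\Phi])$. Given an epistemic
stable model $\cA$, let $\Phi$ consist of the modal atoms of $P$ true in
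$\cA$. In both cases $P^\cA=P[\Phi]$, and the assertion follows.
\hfill$\Box$

\medskip
A guessed set $\Phi$ can be verified by asking whether $R=P[\Phi]$ has a
stable model that falsifies $\vph$, once for $\vph=\bot$ and once for each
modal atom $K\vph$ of $P$. This question is in $\Sigma_2^P$. It asks whether
there is a set $M$ of atoms of $R$ such that $M\not\models\vph$,
$M\models R^M$, and no proper subset of $M$ satisfies $R^M$. Hence, the
existence of an epistemic stable model is in $\NP^{\Sigma_2^P}=\Sigma_3^P$.

\begin{theorem}[Truszczy\'nski]
\label{thm:main}
Existence of an epistemic stable model is $\Sigma_3^P$-complete for finite
propositional epistemic programs.
\end{theorem}
Proof: Only hardness remains. Let $F=\exists X\forall Y\exists Z\,\Theta$,
where $X$, $Y$ and $Z$ are disjoint and $\Theta$ is a CNF formula over their
union. Deciding the truth of such formulas is $\Sigma_3^P$-complete
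\cite{s76,w76}. We take a new atom $y'$ for each $y\in Y$ and construct, in
polynomial time, the following epistemic program $Q$:
\begin{enumerate}
\item $Kx\rra x$, for $x\in X$
\item $y\lor y'$, for $y\in Y$
\item $C\lor z$, for each clause $C$ of $\Theta$ and each $z\in Z$
\item $\neg K\Theta\rra\bot$.
\end{enumerate}
By distributivity, an interpretation satisfies the clauses (3) if and only if
it satisfies $\Theta$ or includes $Z$.

For $A\subseteq X$, let $Q_A$ be the positive program consisting of the facts
in $A$ and the clauses (2) and (3). For $B\subseteq Y$, let
$\widehat B=B\cup\{y'\mid y\in Y\setminus B\}$. The set
$A\cup\widehat B\cup Z$ is a model of $Q_A$, and so it includes a minimal one.
The latter must retain $A$, because of the facts, and $\widehat B$, because of
(2). Thus, for all $A\subseteq X$ and $B\subseteq Y$,
\begin{equation}
\mbox{$Q_A$ has a minimal model $A\cup\widehat B\cup D$ with $D\subseteq Z$.}
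\tag{$*$}
\end{equation}

Suppose that $\cA$ is an epistemic stable model of $Q$, and let
$A=\{x\in X\mid\cA\models Kx\}$. Since $Q^\cA$ has a stable model, it does not
contain $\bot$. Hence $\cA\models K\Theta$ and $Q^\cA=Q_A$. For every
$B\subseteq Y$, the model given by $(*)$ therefore belongs to $\cA$ and
satisfies $\Theta$. So $F$ is true.

Conversely, suppose that $A\subseteq X$ witnesses the truth of $F$, and let
$\cA$ be the set of minimal models of $Q_A$. All of them include $A$ and, by
$(*)$, one of them contains no other atom of $X$. Thus $\cA\neq\emptyset$ and
$\{x\in X\mid \cA\models Kx\}=A$. Assume that some $M\in\cA$ falsifies
$\Theta$, and put $B=M\cap Y$. Then $\widehat B\subseteq M$ by (2), and
$Z\subseteq M$ by (3). By the choice of $A$, some set $A\cup\widehat B\cup D$
with $D\subseteq Z$ satisfies $\Theta$. This set is a model of $Q_A$ and a
subset of $M$, and it differs from $M$ because it satisfies $\Theta$. That
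contradicts the minimality of $M$. Hence $\cA\models K\Theta$, so $Q^\cA=Q_A$
and $\cA$ is an epistemic stable model of $Q$.
\hfill$\Box$

\medskip
Rule (4) applies $K$ to a compound formula. The syntax of \cite{t11} permits
this, but the reduction given there needs $K$ only in front of literals. That
sharper form of the theorem follows from our construction, too.

\begin{corollary}
\label{cor:lit}
Theorem~\ref{thm:main} remains true for epistemic programs in which $K$ is
applied only to literals and all non-modal body literals are atoms.
\end{corollary}
Proof: Before constructing $Q$, add a new atom $w$ to $Z$ and the unit clause
$\neg w$ to $\Theta$. This does not affect the truth of $F$. Now a model of
the clauses (3) omits $w$ if it satisfies $\Theta$, and otherwise contains all
of $Z$, including $w$. So $K\Theta$ and $K\neg w$ agree on every structure
consisting of models of (3). Only such structures can be epistemic stable
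models of a program containing (3). We may therefore replace (4) by
$\neg K\neg w\rra\bot$.
\hfill$\Box$

\begin{remark}
\label{rem:linear}
The number of clauses (3) is quadratic. In the program of
Corollary~\ref{cor:lit} it suffices to keep the clauses $C\lor w$ and
$\neg w\lor z$. They entail the others, so the reducts, which are positive,
keep their stable models. This leaves a linear number of rules.
\end{remark}

\begin{remark}
The $\Sigma_2^P$-completeness of the non-disjunctive case
\cite[Theorem~1]{t11} comes from taking $Z=\emptyset$. There are then no
clauses (3), so the proof applies to any formula $\Theta$, and deciding
$\exists X\forall Y\,\Theta$ is $\Sigma_2^P$-complete \cite{s76,w76}. The
stable models of $Q_A$ are the sets $A\cup\widehat B$, and this remains so if
each clause $y\lor y'$ is replaced by $\neg y'\rra y$ and $\neg y\rra y'$. For
the upper bound an $\NP$ oracle suffices, since without disjunction $R^M$ is a
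Horn program and minimality can be tested in polynomial time.
\end{remark}

\section{Epistemic Stable Models of Arbitrary Theories}

In \cite{t11}, Theorem~\ref{thm:main} is extended to \emph{epistemic
theories}, whose formulas may use $K$ anywhere, also within the scope of
another $K$. We show that this extension needs no further reduction.

For a theory $R\subseteq\cL$, stable models are those of Ferraris \cite{f05}:
$M$ is stable if it is a minimal model of the theory $R^M$ obtained by
replacing each maximal subformula false in $M$ with $\bot$. We use two facts
from \cite{f05}. On programs, this definition gives the same stable models as
the earlier one. Moreover, theories that are equivalent in the logic of
here-and-there, in particular intuitionistically equivalent ones, have the
same stable models.

A structure $\cA$ satisfies a possibly nested modal atom $K\vph$ if $\vph$
holds in every member of $\cA$, with the modal atoms inside $\vph$ evaluated
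in $\cA$ itself. Fix an epistemic theory $T$. Its modal atoms include the
nested ones, and we write $\Phi_\cA$ for the set of those true in $\cA$. For a
set $\Phi$ of modal atoms, let $\vph[\Phi]$ result from $\vph$ by replacing
each maximal modal atom with $\top$ if it is in $\Phi$, and with $\bot$ if it
is not. In this section, $T[\Phi]$ denotes $\{\vph[\Phi]\mid\vph\in T\}$.

\begin{definition}
A possible-world structure $\cA$ is an \emph{epistemic stable model} of an
epistemic theory $T$ if $\cA=\ST(T[\Phi_\cA])$.
\end{definition}

\begin{theorem}[Truszczy\'nski]
Existence of an epistemic stable model is $\Sigma_3^P$-complete for finite
propositional epistemic theories.
\end{theorem}
Proof: Let $T$ be an epistemic program. In $T[\Phi_\cA]$, the true modal
literals have become $\top$, and the false ones $\bot$ or $\neg\top$. So
$T[\Phi_\cA]$ is intuitionistically equivalent to the reduct $T^\cA$ of
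Definition~\ref{def:esm}. The two notions of an epistemic stable model thus
agree on programs, and hardness follows from Theorem~\ref{thm:main}.

Now let $T$ be any epistemic theory, $\Phi$ a set of its modal atoms, and
$\cA$ a possible-world structure. We claim that $\Phi=\Phi_\cA$ if and only
if, for every modal atom $K\vph$ of $T$,
\begin{equation}
K\vph\in\Phi\quad\Longleftrightarrow\quad
\mbox{no member of $\cA$ falsifies $\vph[\Phi]$.}
\tag{$**$}
\end{equation}
Indeed, whenever $\Phi$ and $\Phi_\cA$ agree on the modal atoms inside $\vph$,
the right-hand side says that $K\vph\in\Phi_\cA$. This gives the ``only if''
part directly, and the ``if'' part by induction on the nesting depth.

It therefore suffices to guess $\Phi$ and to check that $\cA=\ST(T[\Phi])$ is
nonempty and satisfies $(**)$. Each check asks whether a theory
$R\subseteq\cL$ has a stable model falsifying a given formula. Since $R^M$ is
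computable in polynomial time, this question is in $\Sigma_2^P$ as before.
\hfill$\Box$

\section{Discussion}

Our upper bounds are the usual guess-and-check arguments, and the
simplification lies in the lower bound. The table compares the reductions from
$\exists X\forall Y\exists Z\,\Theta$. For the one by Shen and Eiter we rely
on the accounts in \cite{fmw19,efhw24}, and count the propositional
counterparts of the schemes in \cite{efhw24}.

\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & \ rule schemes\ \ & new atoms & \ positive reducts\ \ \\
\hline
Truszczy\'nski \cite{t11} & 13 & $\ |X|+|Y|+|Z|+3\ $ & no\\
Shen and Eiter \cite{se16} & 9 & $|X|+|Y|+|Z|+2$ & no\\
Theorem~\ref{thm:main} & 4 & $|Y|$ & yes\\
Remark~\ref{rem:linear} & 5 & $|Y|+1$ & yes\\
\hline
\end{tabular}
\end{center}

Three parts of the original argument disappear together with the rules. First,
no Gelfond--Lifschitz reduct has to be computed and no translation of $\Theta$
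has to be decoded. The stable models are minimal models of clauses, and they
are themselves the satisfying assignments. Second, the existence of a stable
model needs no separate mechanism, since $Q_A$ is visibly satisfiable. The
program in \cite{t11} contains a two-atom switch for this purpose. Third, the
stable models never have to be described in full. A minimal model of $Q_A$ may
well contain atoms of $X\setminus A$, and we do nothing to prevent it. The
proof needs only the models supplied by $(*)$, and the fact that, for a
witness $A$, no model falsifying $\Theta$ is minimal. We also do without the
normalization used by Shen and Eiter, that $\Theta$ holds whenever all atoms
of $Y$ are true (see \cite{fmw19}).

Our results concern the epistemic stable models of \cite{t11}. The rule
$Kx\rra x$ offers a choice because this semantics admits self-supporting
beliefs. Several later semantics, including that of \cite{se16}, were designed
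to reject such beliefs (see \cite{ffg22} for a survey). For them, the choice
of the assignment to $X$ would have to be encoded differently.

\end{document}
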